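# POLYNOMIAL COMPLEXITY OF THE CONJUGATE GRADIENT METHOD WITH A RANDOMIZED LINE SEARCH FOR LOCAL MINIMIZATION UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**—The restarted conjugate gradient method is analyzed for nonconvex functions that are bounded below, have a bounded Lipschitz Hessian, and satisfy an error bound. The starting point is random, and each steplength is drawn from a short interval produced by bracketing and interpolation. In exact arithmetic, with probability at least $1-\delta$, the method comes within $\varepsilon$ of a local minimizer after a number of evaluations that is polynomial in the dimension $n$, the problem constants, and $\log\log(1/\varepsilon\delta)$. On functions of the same class, gradient descent with steps at most the reciprocal of the Lipschitz constant can require $2^n$ iterations.

## 1. INTRODUCTION

This paper bounds the number of iterations that the nonlinear conjugate gradient method needs to reach a local minimizer of a nonconvex function. The question comes from Hager's paper [1]. In one variable, his bracketing algorithm converges to a point that satisfies the second-order necessary conditions. In $n$ variables and without convexity, his conjugate gradient scheme is only shown to produce stationary points. The line search of that scheme contains a quadratic interpolation step whose purpose is local: it retains $n$-step quadratic convergence. We show that this level of accuracy also has a global consequence.

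We treat the Fletcher–Reeves and nonnegative Polak–Ribière formulas, restarted every $n$ steps and whenever sufficient descent fails. The function is bounded below, its Hessian is bounded and Lipschitz continuous, and a small gradient bounds the distance to the stationary set. Stationary points need not be isolated. The line search is a variant of the one in [1] that ends by drawing the steplength from a short interval. Our main result, Theorem 2, says that from a random start, with probability at least $1-\delta$, one of the first

$$
\kappa^{C}n^{5}F\left(n^{3}F\log(2nF)+\log\log\frac{16R}{\varepsilon\delta}\right)
$$

iterates lies within $\varepsilon$ of a local minimizer. Here $\kappa$ collects the constants of the function and the line search, $F$ bounds the initial gap in function value, $R$ describes the starting distribution, and $C$ is an absolute constant. The method adds no random vector to the iterates, and it never evaluates the function off the current search line.

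Gradient descent behaves differently. Du *et al.* [2] showed that it can spend exponential time passing saddle points, and Theorem 3 adapts their construction to our class. Roughly, if the iterates reach a saddle at distance $\eta$ from its stable set, then gradient descent stays for a time of order $\log(1/\eta)$. Each passage can replace $\eta$ by a power of $\eta$, so these times grow geometrically. We prove that the conjugate gradient method both approaches and leaves a saddle superlinearly. A passage then takes a time of order $\log\log(1/\eta)$, and the times grow only additively.

The result has three limitations. First, it counts evaluations in exact arithmetic and says nothing about bit complexity. Second, the exponents are large, and perturbed gradient methods have a much better dependence on $n$. Third, the line search is not exactly that of [1]. The decrease test has a cubic term, a restart replaces the extra iterations that restore descent, and the step is randomized. Section 8 shows that the randomization cannot simply be omitted.

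We now review related work. The $n$-step quadratic convergence of restarted conjugate gradient methods at a nondegenerate minimizer is due to Cohen [3], and Lenard [4] treats inexact searches. Lee *et al.* [5, 6] proved that gradient descent with a small fixed step almost surely avoids strict saddles, and [5] raises the same question for line searches. O'Neill and Wright [7] treat the heavy-ball method. Muşat and Boumal [8, 9] treat gradient descent with a modified Armijo search and with varying steps. These avoidance theorems give no bound on the time to reach a minimizer.

The general polynomial bounds known to us either perturb the iterates by random vectors [10, 11] or use Hessian information [12–14]. We know of no earlier one for a classical line search method that uses neither device.

Several ingredients below are borrowed. The error bound is that of Luo and Tseng [15], whose geometric consequences at minimizers are studied in [16]. The comparison of two trajectories that differ along a direction of negative curvature comes from Jin *et al.* [11]. The fact that the Jacobian of a step is singular for only finitely many steplengths is used in [8], and Lemma 6 is a quantitative form of it. Randomly relaxed steplengths appear in [17].

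## 2. THE SEARCH SCHEME

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, bounded below, and not constant. Write $g=\nabla f$, $H=\nabla^2f$, and $Z=\{x:g(x)=0\}$. We make the following assumptions, in which $\kappa\ge2$, $F\ge1$, and $R\ge1$.

**(A1)** $\|H(x)\|\le1$ and $\|H(x)-H(y)\|\le|x-y|$ for all $x$ and $y$.

**(A2)** $\operatorname{dist}(x,Z)\le\kappa|g(x)|$ whenever $|g(x)|\le1/\kappa$.

**(A3)** The random point $x_0$ has a density bounded by $R$, and it satisfies $|x_0|\le R$ and $f(x_0)-\inf f\le F$.

For example, suppose that (A1) holds and that, for some $b\ge1$, we have $\|H(x)^{-1}\|\le b$ whenever $|g(x)|\le1/b$. Then the Newton–Kantorovich theorem gives (A2) with $\kappa=2b^2$.

Let $f_k$, $g_k$, and $H_k$ denote values at $x_k$. The iteration is

$$
x_{k+1}=x_k+s_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0, \tag{1}
$$

and it stops if $g_k=0$. Define

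$$
\beta(g,g^+)=\frac{(g^+)^T(g^+-\theta g)}{|g|^2},
$$

where $\theta=0$ for Fletcher–Reeves and $\theta=1$ for Polak–Ribière. We take $\beta_k=\beta(g_k,g_{k+1})$, except that $\beta_k=0$ when $k+1$ is a multiple of $n$, when the formula is negative (as in [18]), or when the formula would violate

$$
g_{k+1}^Td_{k+1}\le-\tfrac12|g_{k+1}|^2. \tag{2}
$$

Thus every direction satisfies (2), and

$$
0\le\beta_k\le\frac{|g_{k+1}|}{|g_k|}\left(1+\frac{|g_{k+1}|}{|g_k|}\right). \tag{3}
$$

The $n$ steps from $x_{jn}$ to $x_{(j+1)n}$ form a *cycle*. Both endpoints count as iterates of the cycle.

Let $t_k=s_k|d_k|>0$ be the length of the step, and let $\sigma_k=-g_k^Td_k/|d_k|$ be the initial rate of descent. We allow any line search with the following three properties.

**(S1)** $f_k-f_{k+1}\ge(\sigma_kt_k+t_k^3)/\kappa$.

**(S2)** $|g_{k+1}^Td_k|\le\kappa t_k^2|d_k|$.

**(S3)** Conditional on the history before the $k$th search, $t_k$ has a density bounded by $\kappa/\min\{\sigma_k,1\}^2$.

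Condition (S2) says that the search squares the error, and (S3) spreads the step over a fraction of the tolerance that (S2) allows. The constant $1$ in (A1) is only a normalization. If it is replaced by $B\ge1$, then dividing $f$ by $B$ and multiplying $\kappa$ by $B$ restores all the conditions without changing the iterates.

Here is one such search. Put $\phi(t)=f(x_k+td_k/|d_k|)-f_k$, $\sigma=\sigma_k$, and $a_0=\min\{\sigma,1\}/4$. Call $a>0$ *acceptable* if $\phi(a)\le-\sigma a/2-a^3$.

**Randomized Search Scheme**

*Step 1.* Test $2^ja_0$ for $j=1,2,4,8,\ldots$ until one is not acceptable. Bisect the range of integer exponents from $0$ to this $j$ to find an acceptable $a$ for which $2a$ is not acceptable.

*Step 2.* If $\sigma\le1000a^2$, set $q=a$. Otherwise set $q=\sigma a^2/[2(\phi(a)+\sigma a)]$, which minimizes the quadratic matching $\phi(0)$, $\phi'(0)$, and $\phi(a)$.

*Step 3.* Draw $t_k$ uniformly from $[q,q+a_0^2]$.

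**Lemma 1**

*If (A1) holds and $f_k-\inf f\le F$, then the Randomized Search Scheme satisfies (S1)–(S3) for every $\kappa\ge507$. It uses $O(\log\log(16F/a_0))$ function values.*

The proof is in the Appendix.

Throughout, $C$ denotes a positive absolute constant that may change from line to line. Since $\kappa\ge2$, numerical factors can be absorbed into powers of $\kappa$.

By (A1) and (S2), $\sigma_k\le t_k+\kappa t_k^2$, so $t_k\ge\min\{\sigma_k,1\}/(2\kappa)$. Hence (S1) and (2) give

$$
f_k-f_{k+1}\ge\frac{\min\{\sigma_k,1\}^2}{2\kappa^2}
\qquad\text{and}\qquad
f_k-f_{k+1}\ge\frac{s_k|g_k|^2}{2\kappa}. \tag{4}
$$

At the start of a cycle, $\sigma_k=|g_k|$. Finally, we define

$$
T(\eta)=\min\{k:|g_k|<\eta\}.
$$

## 3. STATIONARY POINTS

The error bound restricts the geometry of $Z$ in the following way.

**Lemma 2**

*Assume (A1) and (A2).*

*(a) If $z\in Z$, then $H(z)\ne0$, and each nonzero eigenvalue of $H(z)$ has magnitude at least $1/\kappa$.*

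*(b) If $z,z'\in Z$ and $|z-z'|\le1/(2\kappa)$, then $f(z)=f(z')$, and either both Hessians are positive semidefinite or neither is.*

*(c) If $z\in Z$ and $H(z)$ is positive semidefinite, then $z$ is a local minimizer.*

*(d) If $|g(x)|\le\kappa^{-2}$ and $z$ is a point of $Z$ nearest to $x$, then $|f(x)-f(z)|\le\kappa|g(x)|^2$.*

*Proof.* (a) Let $H(z)u=\lambda u$ with $|u|=1$ and $\lambda\ne0$. Let $z_t\in Z$ be nearest to $z+tu$, so that $|z_t-z|\le2t$. Expanding $g(z_t)=0$ about $z$ gives $u^T(z_t-z)=O(t^2)$. Therefore

$$
t-O(t^2)\le|z+tu-z_t|\le\kappa|\lambda|t+O(t^2),
$$

and $|\lambda|\ge1/\kappa$.

Next suppose that $H(z)=0$ and $|x-z|\le1/(4\kappa)$. On the segment from $x$ to a nearest point of $Z$ we have $\|H\|\le1/(2\kappa)$. By (A2), $|g(x)|\le|g(x)|/2$, so $g$ vanishes near $z$. The set of stationary points with zero Hessian is therefore both open and closed. It is empty because $f$ is not constant.

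(b) The assertion about Hessians follows from (a) and (A1). The trapezoidal rule gives

$$
\left|f(y)-f(x)-\tfrac12(g(x)+g(y))^T(y-x)\right|\le\tfrac1{12}|y-x|^3. \tag{5}
$$

Let $l=|z-z'|$. The gradient at the midpoint of $z$ and $z'$ has norm at most $l^2/8$. By (A2), some stationary point lies within $9l/16$ of both $z$ and $z'$. Repeating this subdivision $m$ times and applying (5) to consecutive points yields $|f(z)-f(z')|\le2^m(9/16)^{3m}l^3$. The right side tends to zero.

(c) Let $x$ be close to $z$, let $z'\in Z$ be nearest to $x$, and put $w=x-z'$. By (b), $f(z')=f(z)$ and $0\preceq H(z')\preceq I$. By (A2), $|H(z')w|\ge|w|/\kappa-|w|^2/2$. For small $w$ it follows that

$$
f(x)-f(z)\ge\tfrac12|H(z')w|^2-\tfrac16|w|^3\ge0.
$$

(d) This follows from (5) and (A2). □

A stationary point that is not a local minimizer will be called a *saddle*. By Lemma 2, the Hessian at a saddle has an eigenvalue at most $-1/\kappa$.

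## 4. QUADRATIC APPROXIMATIONS

In this section we assume (A1) and (S2), and we compare a cycle with the linear conjugate gradient method. No convexity is used. For a symmetric matrix $B$, let

$$
s(B,g,d)=-\frac{g^Td}{d^TBd}
$$

be Daniel's step [19]. Given $\Theta\ge\kappa$, call the triple $(B,g,d)$ *regular* if

$$
\|B\|\le1,\qquad g\ne0,\qquad|d|\le\Theta|g|,\qquad d^TBd\ge|g|^2/(4\Theta).
$$

**Lemma 3**

*(a) If $s_k\le\Theta$, $|d_k|\le\Theta|g_k|$, and $|g_k|\le\Theta^{-9}$, then $(H_k,g_k,d_k)$ is regular and*

$$
s_k=s(H_k,g_k,d_k)+\xi_k|g_k|\qquad\text{with}\quad|\xi_k|\le\Theta^{10}. \tag{6}
$$

*(b) Let $(B,g,d)$ be regular, let $B'$ be symmetric, and suppose that*

$$
\nu=\|B-B'\|+(|g-g'|+|d-d'|)/|g|\le\Theta^{-10}.
$$

*Then $d'^TB'd'>0$ and $|s(B,g,d)-s(B',g',d')|\le\Theta^C\nu$.*

*(c) If $|w|\le\Theta^3|g|$ and $\nu=(|g-g'|+|w-w'|)/|g|\le1/2$, then $|\beta(g,w)-\beta(g',w')|\le\Theta^C\nu$.*

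*Proof.* We have $t_k\le\Theta^2|g_k|$ and $|g_{k+1}-g_k-s_kH_kd_k|\le t_k^2/2$. Together with (S2), this gives

$$
|g_k^Td_k+s_kd_k^TH_kd_k|\le2\Theta^6|g_k|^3\le|g_k|^2/4.
$$

By (2), $s_kd_k^TH_kd_k\ge|g_k|^2/4$, which proves regularity. Dividing the first inequality of the display by $d_k^TH_kd_k$ proves (6).

In (b) and (c) we may take $|g|=1$ by homogeneity. Along the segment joining the two arguments, the denominator is at least $1/(8\Theta)$ in (b) and at least $1/4$ in (c). The numerators, the denominators, and their first derivatives are bounded by $\Theta^C$. The mean value theorem completes the proof. □

The next lemma is a form of $n$-step quadratic convergence that holds for indefinite Hessians. It says that a cycle contains either a long step or a small gradient.

**Lemma 4**

*There is an absolute constant $C_1\ge1$ with the following property. Let $S\ge\kappa$, and let $\rho$ be the norm of the gradient at the start of a cycle. If $s_k\le S$ throughout the cycle, then some iterate of the cycle satisfies*

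$$
|g_k|\le S^{C_1n^2}\rho^2.
$$

*Proof.* Number the iterates of the cycle from $0$ to $n$. Put $A=H_0$ and $\Theta=S^{5n}$. Starting from $\bar g_0=g_0=-\bar d_0$, define

$$
\bar s_k=s(A,\bar g_k,\bar d_k),\qquad
\bar g_{k+1}=\bar g_k+\bar s_kA\bar d_k,\qquad
\bar d_{k+1}=-\bar g_{k+1}+\beta(\bar g_k,\bar g_{k+1})\bar d_k.
$$

The usual identities [20] require only the symmetry of $A$ and nonzero denominators. They state that the $\bar g_k$ are mutually orthogonal and that

$$
\bar d_k=-|\bar g_k|^2\sum_{j\le k}\frac{\bar g_j}{|\bar g_j|^2},\qquad
|\bar g_{k+1}|^2=-\bar s_k\,\bar g_{k+1}^TA\bar g_k.
$$

In particular, $|\bar g_{k+1}|\le|\bar s_k||\bar g_k|$. If $0<\bar s_j\le2S$ for all $j<k$, it follows that

$$
|\bar g_k|\le S^{2n}\rho,\qquad|\bar d_k|\le S^{3n}|\bar g_k|,\qquad\bar g_k^T\bar d_k=-|\bar g_k|^2. \tag{7}
$$

Let $c$ be a large absolute constant, and suppose that

$$
|g_k|>\Theta^{c(n+2)}\rho^2\qquad\text{for }0\le k\le n. \tag{8}
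$$

The case $k=0$ gives $\rho<\Theta^{-c(n+2)}$. We prove by induction on $k<n$ that $0<\bar s_j\le2S$ for $j<k$ and that

$$
E_k=|g_k-\bar g_k|+|d_k-\bar d_k|\le\Theta^{ck}\rho^2.
$$

We have $E_0=0$. Assume the assertion up to $k$. For $j\le k$, (8) gives $E_j\le\Theta^{-2c}|g_j|$, and then (7) gives $|g_j|\le\Theta\rho$ and $|d_j|\le\Theta|g_j|$. Hence $t_j\le\Theta^3\rho$ and $\|H_k-A\|\le\Theta^4\rho$. By Lemma 3(a) and (b), $\bar d_k^TA\bar d_k>0$ and

$$
|s_k-\bar s_k|\le\Theta^C(\rho+E_k/|g_k|)\le1.
$$

Thus $0<\bar s_k\le2S$. Comparing $g_{k+1}=g_k+s_kH_kd_k+O(t_k^2)$ with $\bar g_{k+1}$, we obtain

$$
|g_{k+1}-\bar g_{k+1}|\le\Theta^C(E_k+\rho|g_k|).
$$

Let $\hat d=-g_{k+1}+\max\{0,\beta(g_k,g_{k+1})\}d_k$. Since $\beta(\bar g_k,\bar g_{k+1})\ge0$, Lemma 3(c) gives a bound of the same form for $|\hat d-\bar d_{k+1}|$. The constants $C$ do not depend on $c$. For $c$ large, therefore,

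$$
|g_{k+1}-\bar g_{k+1}|+|\hat d-\bar d_{k+1}|\le\Theta^{c(k+1)}\rho^2\le\Theta^{-2c}|g_{k+1}|. \tag{9}
$$

By (7) and (9), $\hat d$ satisfies (2). Hence $d_{k+1}=\hat d$ if $k+1<n$, and the induction is complete.

By (9), the orthogonal vectors $\bar g_0,\ldots,\bar g_n$ are all nonzero. This is impossible in $\mathbb R^n$. So (8) fails, and the lemma holds with $C_1=15c$. □

## 5. THE TIME TO REACH A SMALL GRADIENT

This section is deterministic. We assume (A1), (A2), (S1), (S2), and $f_0-\inf f\le F$.

Call a cycle *quiet* if it lowers $f$ by at most $h=n^{-2}\kappa^{-16}$. The number of cycles that are not quiet is at most

$$
N=\lceil n^2\kappa^{16}F\rceil.
$$

A *run* is a sequence of consecutive quiet cycles.

**Lemma 5**

*For each run there is a number $v$ such that all iterates of the run satisfy*

$$
|f_k-v|\le\min\{\kappa|g_k|^2,1\}. \tag{10}
$$

*Proof.* By (4), a quiet cycle starts with a gradient of norm at most $\kappa^{-6}$. By (S1) and Hölder's inequality, its path has length at most $n^{2/3}(\kappa h)^{1/3}=\kappa^{-5}$. Let $z\in Z$ be nearest to its first iterate, and put $v=f(z)$. Lemma 2(d) gives $|f_k-v|\le\kappa^{-11}+h\le\kappa^{-7}$ throughout the cycle. This proves (10) when $|g_k|>\kappa^{-4}$.

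If $|g_k|\le\kappa^{-4}$, then any stationary point nearest to $x_k$ is within $\kappa^{-3}+2\kappa^{-5}\le1/(2\kappa)$ of $z$. By Lemma 2(b) its value is $v$, and Lemma 2(d) gives (10). This case includes the last iterate whenever the next cycle is quiet. Hence $v$ is the same for all cycles of the run. □

**Theorem 1**

*Under the assumptions of this section, for $0<\eta\le1/16$,*

$$
T(\eta)\le\kappa^Cn^5F\log\log(1/\eta).
$$

*Proof.* It suffices to show that a run completed by time $T(\eta)$ has at most $\kappa^Cn^2\log\log(1/\eta)$ cycles. Let $\rho_j\ge\eta$ be the norm of the gradient at the start of its $j$th cycle, and let $e_j$ be the value of $f-v$ there. By (4) and (10),

$$
e_j-e_{j+1}\ge\frac{\rho_j^2}{2\kappa^2}\ge\frac{|e_j|}{2\kappa^3}. \tag{11}
$$

At most one cycle has $e_j\ge0>e_{j+1}$. We count the others in two groups.

(i) *Cycles with $e_{j+1}\ge0$.* By (4) and (10), every step of a run has the property that

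$$
f_{k+1}\ge v\quad\text{implies}\quad s_k\le2\kappa^2\le\kappa^3. \tag{12}
$$

Apply Lemma 4 with $S=\kappa^3$, and use (10) at the iterate it provides. Since $\rho_j^2\le2\kappa^2e_j$, we find that

$$
e_{j+1}\le\kappa^{C_2n^2}e_j^2 \tag{13}
$$

for an absolute constant $C_2\ge3$. By (11), the quantity $\kappa^{C_2n^2}e_j$ falls below $1/2$ within $\kappa^Cn^2$ cycles. By (13), each later value is at most the square of the one before. This quantity is at least $\eta^2$ by (11), so only $O(\log\log(1/\eta))$ further cycles belong to the group.

(ii) *Cycles with $e_j<0$.* After the first of these, $|e_j|\ge\eta^2/(2\kappa^2)$. Write $E=|e_j|$, and suppose that $E\le\kappa^{-48C_1n^2}$. Then

$$
S=E^{-1/(8C_1n^2)}\ge\kappa^6.
$$

We claim that $|e_{j+1}|\ge SE/(2\kappa^2)$. If $\rho_j^2\ge E^{3/4}$, this follows from (11). If some step of the cycle has $s_k>S$, it follows from (4), because (10) gives $|g_k|^2\ge E/\kappa$ throughout the cycle. In the remaining case, Lemma 4 provides an iterate with

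$$
|g_k|^2\le E^{-1/4}\rho_j^4\le E^{5/4}<E/\kappa,
$$

which is impossible. The claim follows, and it implies that

$$
|e_{j+1}|\ge S^{1/2}E=E^{1-1/(16C_1n^2)}.
$$

Thus $|e_j|$ exceeds $\kappa^{-48C_1n^2}$ within $\kappa^Cn^2\log\log(1/\eta)$ cycles. By (11), it would exceed $1$ after $\kappa^Cn^2$ more. By (10), the run ends before then. □

## 6. SADDLE POINTS

We now assume (A1)–(A3) and (S1)–(S3), and we show that a deep approach to a saddle is unlikely. Fix an integer $K\ge\max\{n,2\}$ and put

$$
\Theta=\kappa^{2^{n+1}},\qquad P=\Theta^{c_1K},\qquad r=P^{-4n-6},\qquad M=K^{c_2},\qquad\bar\eta=(\kappa FR)^{-2^nM}.
$$

The absolute constant $c_1$ is chosen so that $P$ exceeds the factors $\Theta^{CK}$ that arise below. The absolute constant $c_2$ is then chosen so that

$$
M\ge CK^4\qquad\text{and}\qquad(KFR/r)^{Cn}\le1/\bar\eta \tag{14}
$$

for the constants $C$ that arise below. Although $\bar\eta$ is very small, it enters Theorem 1 only through a double logarithm.

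Let $0<\eta\le\bar\eta$. By (A1) and (S1), $|g_j|^2\le2F$ and $t_j^3\le\kappa F$ for every $j$. For $j<T(\eta)$, (3) gives $\beta_j\le\eta^{-3}$. Using (2) and the restarts, we obtain

$$
|d_j|\le\eta^{-3n},\qquad\sigma_j\ge\eta^{6n},\qquad s_j\le\eta^{-2}\qquad\text{for }j<T(\eta). \tag{15}
$$

The first lemma limits the concentration of $x_k$ in terms of the smallest earlier gradient. It requires no continuity of the line search.

**Lemma 6**

*If $0<\eta\le\bar\eta$, $k\le K$, and $\chi:\mathbb R^n\to[0,1]$ is a Borel function, then*

$$
\mathbb E\left[\chi(x_k)\,1_{\{T(\eta)\ge k\}}\right]\le\eta+\eta^{-M/2}\int\chi(x)\,dx.
$$

*Proof.* Put $\omega=\eta^{16n}$. For $j<T(\eta)$, (15) and (S3) show that $s_j$ lies in $[0,1/\omega]$ and has a conditional density bounded by $1/\omega$. Moreover,

$$
\omega\le|g_j|\le1/\omega\qquad\text{and}\qquad|d_j|\le1/\omega. \tag{16}
$$

By successive conditioning, the law of $(x_0,s_0,\ldots,s_{k-1})$ restricted to $\{T(\eta)\ge k\}$ is at most $R\omega^{-k}$ times Lebesgue measure.

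Fix $s\in[0,1/\omega]^k$ and $\pi\in\{0,1\}^k$. Run (1) from a point $y$ with these fixed steps and with $\beta_j=\pi_j\beta(g_j,g_{j+1})$. Denote the resulting $x_k$ by $\Phi_{s,\pi}(y)$.

Suppose that (16) holds along this trajectory for $j<k$. On a ball of radius $\omega^C$ about $(x_j,d_j)$, the map defining step $j$ has a derivative whose norm and Lipschitz constant are at most $\omega^{-C}$. By the chain rule, on a ball of radius $\omega^{CK}$ about $y$, the derivative of $\Phi_{s,\pi}$ has norm and Lipschitz constant at most $\omega^{-CK}$.

Now let $s$ and $\pi$ be the values realized by the algorithm. Let $J_j$ and $B_j$ be the derivatives of $x_j$ and $d_j$ with respect to $y$ at $y=x_0$, with $s$ and $\pi$ held fixed. Both are determined before $s_j$ is drawn, and $J_{j+1}=J_j+s_jB_j$. If $J_j$ is invertible and $\mu_1,\ldots,\mu_n$ are the eigenvalues of $J_j^{-1}B_j$, then

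$$
\det J_{j+1}=\det J_j\prod_{i=1}^n(1+s_j\mu_i).
$$

The inequality $|1+s_j\mu_i|<\omega^4$ requires $|\mu_i|\ge\omega/2$, and it then confines $s_j$ to an interval of length at most $4\omega^3$. Its conditional probability is therefore at most $4\omega^2$. Since $J_0=I$, we have $|\det J_k|\ge\omega^{4nK}$ on $\{T(\eta)\ge k\}$, except on an event of probability at most $4nK\omega^2\le\eta$.

Let $Y_{s,\pi}$ be the set of $y$ with $|y|\le R$ for which (16) holds for $j<k$ and $|\det D\Phi_{s,\pi}(y)|\ge\omega^{4nK}$. At such a point the least singular value of the derivative is at least $\omega^{CnK}$. After enlarging $C$, the map $\Phi_{s,\pi}$ is therefore injective on the ball of radius $\omega^{CnK}$ about $y$. It follows that no point has more than $\omega^{-Cn^2K}$ preimages in $Y_{s,\pi}$. The change of variables formula gives

$$
\int_{Y_{s,\pi}}\chi(\Phi_{s,\pi}(y))\,dy\le\omega^{-Cn^2K}\int\chi(x)\,dx.
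$$

Multiply by $R\omega^{-k}$, integrate over $s$, and sum over $\pi$. The resulting factor is at most $\eta^{-Cn^3K}$, which is at most $\eta^{-M/2}$ by (14). □

The iterates $x_0,\ldots,x_K$ lie in the ball about the origin of radius $R'=R+K(\kappa F)^{1/3}$. Let $Z_0$ be a maximal $r/2$-separated subset of $\{z\in Z:|z|\le R'+1\}$. It has at most $(KFR/r)^{Cn}$ points.

**Lemma 7**

*With probability one, no $g_k$ vanishes. Moreover, for $0<\eta\le\bar\eta$,*

$$
\Pr\left[T(\eta^M)=T(\eta)\le K\right]\le2(K+1)\eta.
$$

*Proof.* For $z\in Z$, Lemma 2(a) provides a unit eigenvector $u$ of $H(z)$ whose eigenvalue has magnitude at least $1/\kappa$. On the ball $B(z,r)$, the derivative of $u^Tg$ along $u$ has constant sign and magnitude at least $1/(2\kappa)$. Hence the part of this ball where $|g|<\eta^M$ has volume at most $4\kappa\eta^M$.

In particular, $Z$ has measure zero. Apply Lemma 6 to the indicator of $Z$ and let $\eta\to0$. Since $K$ is arbitrary, this proves the first assertion.

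By (A2), the balls $B(z,r)$ with $z\in Z_0$ cover $\{x:|x|\le R',\ |g(x)|<\eta^M\}$. By (14), this set has volume at most $\eta^{M-1}$. Apply Lemma 6 to its indicator and sum over $k\le K$. □

The next lemma is the only place where negative curvature is used.

**Lemma 8**

*Let $0<\eta\le\bar\eta$, $k_1=T(\eta^M)$, and $k_2=T(\eta^{M^2})$. Let $\mathcal A(\eta)$ be the event that $k_2\le K$ and that, for some saddle $z$ and some multiple $k_0\le T(\eta)$ of $n$,*

$$
s_k\le\kappa^3\quad(k_0\le k<k_2)\qquad\text{and}\qquad|x_k-z|\le r/2\quad(k_0\le k\le k_2).
$$

*Then $\Pr[\mathcal A(\eta)]\le2(K+1)\eta$.*

*Proof.* We begin with a fact about scalar recurrences. Let $0\le l-k\le K$, and suppose that for $k\le j<l$,

$$
|a_{j+1}-a_j-p_jb_j|\le\nu,\qquad|b_{j+1}-a_{j+1}-q_jb_j|\le\nu, \tag{17}
$$

where $p_j,q_j\in[0,\Theta^7]$. Then

$$
|a_l|\ge|a_k|-P(\nu+|b_k-a_k|). \tag{18}
$$

Indeed, in the solution with zero errors and initial values $(a_k,a_k)$, all terms have the same sign and $|a_j|$ does not decrease. By linearity, the given solution differs from that one by at most $\Theta^{CK}(\nu+|b_k-a_k|)$.

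(i) *Bounds along the trajectory.* Suppose that $\mathcal A(\eta)$ occurs. By Lemma 2(b), the iterates from $k_0$ to $k_2$ lie in $B(z',r)$ for a saddle $z'\in Z_0$. For each such saddle, fix a unit vector $u$ with $H(z')u=-\lambda u$ and $1/\kappa\le\lambda\le1$.

Put $\gamma_k=\max\{1,|d_k|/|g_k|\}$. We have $|g_{k+1}|\le(1+\kappa^3\gamma_k)|g_k|$, so (3) gives $\gamma_{k+1}\le\kappa^4\gamma_k^2$. Also, $\gamma_k=1$ at the start of each cycle. Hence, for $k_0\le k<k_2$,

$$
|d_k|\le\Theta|g_k|,\qquad|g_{k+1}|\le\Theta^3|g_k|,\qquad\beta_k\le\Theta^4\frac{|g_{k+1}|}{|g_k|}\le\Theta^7. \tag{19}
$$

Since $|g_k|\le r$, Lemma 3(a) applies to these steps.

(ii) *The directions are nearly orthogonal to $u$.* Fix $k$ with $k_0\le k<k_1$, and put $a_j=u^Tg_j$ and $b_j=-u^Td_j$. On $B(z',r)$ we have $\|H-H(z')\|\le r$. By (19), the inequalities (17) hold for $k\le j<k_2$ with $p_j=\lambda s_j$, $q_j=\beta_j$, and $\nu=Pr|g_k|$. In addition, $|a_{k_2}|<\eta^{M^2}\le r|g_k|$. Thus (18) gives

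$$
|b_k|\le2P^2r|g_k|+2P|b_k-a_k|.
$$

The difference $b_k-a_k$ is zero at the start of a cycle, and otherwise it equals $\beta_{k-1}b_{k-1}$. By (19), the ratios $\zeta_k=|b_k|/|g_k|$ satisfy $\zeta_k\le P^3(r+\zeta_{k-1})$, where the last term is absent at the start of a cycle. Therefore $\zeta_k\le P^{4n}r$, that is,

$$
|u^Td_k|\le P^{-6}|g_k|\qquad\text{for }k_0\le k<k_1. \tag{20}
$$

(iii) *The possible values of $x_{k_0}$ form a thin set.* Fix $z'$, an integer $0\le m\le K$, a pattern $\pi\in\{0,1\}^m$, and $\xi\in[-\Theta^{10},\Theta^{10}]^m$. Starting from a point $y$ with direction $-g(y)$, and numbering from zero, run $m$ steps of (1) with

$$
s_j=s(H_j,g_j,d_j)+\xi_j|g_j|,\qquad\beta_j=\pi_j\beta(g_j,g_{j+1}).
$$

Let $W=W(z',m,\pi,\xi)$ be the set of $y$ for which this trajectory is defined and has the following properties:

- It stays in $B(z',r)$, and $|g_m|<\eta^M$.
- For $j<m$, the triple $(H_j,g_j,d_j)$ is regular, $0\le s_j\le\Theta$, $\beta_j\ge0$, and $|u^Td_j|\le P^{-6}|g_j|$.

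These are Borel conditions on $(y,\xi)$. They imply that $|g_{j+1}|\le\Theta^3|g_j|$ and $\beta_j\le\Theta^7$. We claim that

$$
\operatorname{vol}W\le4\kappa\eta^M. \tag{21}
$$

Take $y,y'\in W$ with $y-y'=\tau u$, and mark the second trajectory by primes. Put $D_j=|x_j-x_j'|+|d_j-d_j'|$. Then

$$
|s_j-s_j'|+|\beta_j-\beta_j'|\le\Theta^CD_j/|g_j|. \tag{22}
$$

If $D_j/|g_j|$ is below a suitable fixed power of $1/\Theta$, this follows from (A1) and Lemma 3(b) and (c). Otherwise it holds because all four coefficients lie in $[0,\Theta^7]$. From (1) and (22) we get $D_{j+1}\le\Theta^CD_j$. Since $D_0\le2|\tau|$, it follows that $D_j\le P|\tau|$.

Now put $a_j=u^T(g_j-g_j')$ and $b_j=-u^T(d_j-d_j')$. We have $|a_j+\lambda u^T(x_j-x_j')|\le rD_j$, and hence

$$
\left|a_{j+1}-a_j-\lambda s_j'b_j+\lambda(s_j-s_j')u^Td_j\right|\le r(D_j+D_{j+1}),
$$

$$
b_{j+1}=a_{j+1}+\beta_j'b_j-(\beta_j-\beta_j')u^Td_j.
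$$

By (22) and the bound on $u^Td_j$, the inequalities (17) hold with $\nu=P^{-3}|\tau|$. Also, $b_0=a_0$ and $|a_0|\ge(\lambda-2r)|\tau|$. Thus (18) yields

$$
2\eta^M>|a_m|\ge(1/\kappa-2r-P^{-2})|\tau|\ge|\tau|/(2\kappa).
$$

Each line parallel to $u$ therefore meets $W$ in a set of diameter at most $4\kappa\eta^M$. Since $W\subset B(z',r)$, this proves (21).

(iv) *The probability estimate.* By (i) and (ii), on $\mathcal A(\eta)$ we have $x_{k_0}\in W(z',m,\pi,\xi)$. Here $m=k_1-k_0$, the pattern $\pi$ is the one realized by the algorithm, and $\xi$ is given by (6).

Whenever $(H_k,g_k,d_k)$ is regular and $|g_k|\le1$, (2) gives $\sigma_k\ge|g_k|/(2\Theta)$. By (S3), the number $\xi_k$ defined by the equation in (6) then has a conditional density at most $4\kappa\Theta^3\le\Theta^6$.

Fix $k_0$ and condition on the history up to $x_{k_0}$. The probability that $\mathcal A(\eta)$ occurs with this $k_0$ is at most $\chi(x_{k_0})1_{\{T(\eta)\ge k_0\}}$, where

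$$
\chi(y)=\min\Big\{1,\ \Theta^{6K}\sum_{z',m,\pi}\int1_{W(z',m,\pi,\xi)}(y)\,d\xi\Big\}.
$$

By Fubini's theorem, (21), and (14), we have $\int\chi\le\eta^{M-1}$. Lemma 6 bounds the expectation by $2\eta$. Summing over $k_0\le K$ completes the proof. □

## 7. CONVERGENCE

We now combine the deterministic bound of Theorem 1 with Lemmas 7 and 8.

**Theorem 2**

*Assume (A1)–(A3), and let the line search satisfy (S1)–(S3). For $\varepsilon,\delta\in(0,1)$, put*

$$
\Lambda=n^3F\log(2nF)+\log\log\frac{16R}{\varepsilon\delta}.
$$

*With probability at least $1-\delta$, there is an index $k\le\kappa^Cn^5F\Lambda$ such that $|g_k|\le\varepsilon$ and $x_k$ is within $\varepsilon$ of a local minimizer of $f$. If the Randomized Search Scheme is used, then on the same event such an iterate is reached with at most $\kappa^Cn^5F\Lambda^2$ function and gradient evaluations.*

*Proof.* Let $K=\lceil\kappa^{c_3}n^5F\Lambda\rceil$, where $c_3$ is a large absolute constant, and use the notation of Section 6. Put

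$$
\eta_0=\varepsilon\delta\bar\eta,\qquad\eta_{i+1}=\eta_i^M,\qquad T_i=T(\eta_i),\qquad I=(2N+1)(n+4).
$$

The inequality $a\log b\le a\log a+b$, with $a=n^3F$ and $b=\Lambda$, gives $n^3F\log K\le C(1+c_3)\kappa\Lambda$. Consequently,

$$
\log\log(1/\eta_I)=I\log M+\log\log(1/\eta_0)\le(1+c_3)\kappa^C\Lambda, \tag{23}
$$

where $C$ does not depend on $c_3$. By Theorem 1, $T_I\le K$ when $c_3$ is large enough.

By Lemmas 7 and 8, outside an event of probability at most $4(K+1)\sum_i\eta_i\le\delta$, the following statements hold: no gradient vanishes, none of the events $\mathcal A(\eta_i)$ occurs, and

$$
T_0<T_1<\cdots<T_I.
$$

We assume these statements from now on.

The times $T_i$ with $i$ a multiple of $n+4$ divide the steps from $T_0$ to $T_I$ into $2N+1$ blocks. Each block has more than $n$ steps, so a cycle meets at most two blocks. At most $N$ cycles are not quiet. Hence some block, say from $T_i$ to $T_{i+n+4}$, lies in a single run.

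Let $v$ be the number that Lemma 5 assigns to this run, and let $z\in Z$ be nearest to $x_{T_i}$. Then $|g_{T_i}|<\eta_0$ and $|x_{T_i}-z|\le\kappa\eta_0\le\varepsilon$. It remains to show that $z$ is not a saddle.

Put $k_2=T_{i+n+2}$. We first show that $f_{k_2}\ge v$. Suppose not, and write $\eta'=\eta_{i+n+3}$. Since $k_2<T(\eta')$, (4) and (15) give

$$
v-f_k\ge(\eta')^{12n}/(2\kappa^2)\qquad\text{for all }k>k_2.
$$

At $k=T_{i+n+4}$, however, (10) gives $v-f_k<\kappa(\eta')^{2M}$. These inequalities are incompatible by (14).

By (12), it follows that $s_k\le\kappa^3$ for $T_i\le k<k_2$. By (10), these steps together lower $f$ by at most $\kappa\eta_0^2$. Thus (S1) gives

$$
|x_k-z|\le\kappa\eta_0+K(\kappa\eta_0)^{2/3}\le r/2\qquad\text{for }T_i\le k\le k_2.
$$

The first multiple $k_0$ of $n$ with $k_0\ge T_i$ satisfies $k_0<T_i+n\le T_{i+n}$. If $z$ were a saddle, then $\mathcal A(\eta_{i+n})$ would occur. Hence $z$ is a local minimizer.

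Finally, (15) gives $\sigma_k\ge\eta_I^{6n}$ for $k<T_I$. By Lemma 1 and (23), each of these searches uses at most $\kappa^C\Lambda$ function values. Each iteration uses one gradient. □

Theorem 2 bounds the time of a first visit, and a later line search may move on to a lower valley. The limit is nevertheless a local minimizer.

**Corollary 1**

*Under (A1)–(A3) and (S1)–(S3), with probability one the iterates converge to a local minimizer $x^*$. Moreover, there are constants $q$ and $p>1$, depending on the trajectory, such that*

$$
|x_k-x^*|\le q/p^{2^{\lfloor k/n\rfloor}}\qquad\text{for all }k.
$$

*Proof.* By Lemma 7, the iteration almost surely does not stop, and all late cycles then form one run. In this run $e_j\ge0$, since otherwise (11) would make $|e_j|$ unbounded, contrary to (10). By (11) and (13), $e_j$ tends to zero quadratically. By (S1), each step of the $j$th cycle has length at most $(\kappa e_j)^{1/3}$. This proves convergence at the stated rate, and (11) shows that $x^*$ is stationary.

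Let $\delta\to0$ in Theorem 2. Almost surely, for every $m\ge2$ some iterate has $0<|g_k|\le1/m$ and lies within $1/m$ of a local minimizer. The indices of these iterates tend to infinity, so $x^*$ is a limit of local minimizers. Thus $H(x^*)$ is positive semidefinite, and Lemma 2(c) applies. □

## 8. COMPARISON WITH GRADIENT DESCENT

The following example is a version of the chain of saddles in [2], arranged so that the error bound holds on all of $\mathbb R^n$.

**Theorem 3**

*There are absolute constants $B\ge1$ and $\kappa$ such that, for each $n\ge2$, some smooth $f$ has the following properties. The function $f/B$ satisfies (A1) and (A2), and $\sup f-\inf f\le4n$. If $L$ is the Lipschitz constant of $\nabla f$, then for every start in $[-1/2,1/2]^n$ and all steps $\alpha_k\in[0,1/L]$, the first $2^n$ iterates of gradient descent are at distance greater than $2$ from every local minimizer.*

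*Proof.* Let $\psi$ be smooth and even, equal to $0$ on $[0,2]$, equal to $1$ on $[5/2,\infty)$, and nondecreasing in between. For $y\in\mathbb R^n$, write $\psi_0=1$ and $\psi_i=\psi(y_i)$, and put

$$
f(y)=\sum_{i=1}^n\big[(1-\psi_{i-1})(2-\cos2y_i)+\psi_{i-1}\cos y_i\big].
$$

Each term lies in $[-1,3]$. The Hessian is tridiagonal, with entries that are bounded and Lipschitz uniformly in $n$. This gives (A1) for $f/B$. The partial derivatives are

$$
\partial_if=2(1-\psi_{i-1})\sin2y_i-\psi_{i-1}\sin y_i-\psi'(y_i)(2-\cos2y_{i+1}-\cos y_{i+1}),
$$

where the last term is absent for $i=n$. If $2\le|y_i|\le5/2$, then no two of these terms have opposite signs, and $|\partial_if|\ge1/2$.

Suppose that $|\nabla f(y)|\le1/10$. Then no $|y_i|$ lies in $[2,5/2]$, and each $\partial_if$ equals $2\sin2y_i$ or $-\sin y_i$. Let $z_i$ be the multiple of $\pi/2$ or of $\pi$, respectively, that is nearest to $y_i$. Then $|y_i-z_i|\le(\pi/2)|\partial_if|<0.16$, so $\psi$ is constant near the segment from $y_i$ to $z_i$. Hence $z$ is stationary and $|y-z|\le(\pi/2)|\nabla f(y)|$. This gives (A2).

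At a stationary point with $\psi_{i-1}=1$ we have $\partial_i^2f=-\cos y_i$. By induction on $i$, every coordinate of a local minimizer is an odd multiple of $\pi$.

Since $\partial_2^2f(0)=4$, all steps satisfy $\alpha_k\le1/4$. Let $k_i$ be the first iteration at which $|y_i|>1$, and put $\tau_i=\sum_{k<k_i}\alpha_k$ and $\tau_0=0$. Before iteration $k_i$, each step multiplies $y_i$ by a factor in $[0,1+\alpha_k]$. For $i\ge2$, this factor is at most $1-\alpha_k$ before iteration $k_{i-1}$. If $k_n$ is finite, it follows that $k_1<\cdots<k_n$ and

$$
1<\tfrac12\exp(\tau_i-2\tau_{i-1})\qquad\text{for each }i.
$$

Thus $\tau_n>(2^n-1)\log2$ and $k_n\ge4\tau_n\ge2^n$. Before iteration $k_n$, the distance to every local minimizer is at least $\pi-1>2$. □

For a uniform start in the same cube, and for fixed $\varepsilon$ and $\delta$, Theorem 2 bounds the number of conjugate gradient iterations on $f/B$ by $O(n^{10}\log n)$. Theorem 3 permits random steplengths, so their randomness alone does not account for the difference. It does not cover steepest descent with steps longer than $1/L$.

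Finally, neither source of randomness can be removed from Theorem 2. In the example above, a start on the hyperplane $y_n=0$ keeps every iterate on that hyperplane, which contains no local minimizer.

To see that (S3) is needed, we follow [8, Remark 6]. Take a smooth function that has only nondegenerate stationary points, equals $|x|^2/2$ for $|x|\ge1$, and has a saddle with value $0$ at the origin. After normalization it satisfies (A1) and (A2) for some $\kappa$. From every start with $1<|x_0|<2$, the step to the origin satisfies (S1) and (S2) for a suitable $\kappa$, and the iteration stops at the saddle.

## REFERENCES

1. W. W. Hager, A derivative-based bracketing scheme for univariate minimization and the conjugate gradient method. *Computers Math. Applic.* **18**, 779–795 (1989).
2. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh, Gradient descent can take exponential time to escape saddle points. *Adv. Neural Inf. Process. Syst.* **30** (2017).
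3. A. I. Cohen, Rate of convergence of several conjugate gradient algorithms. *SIAM J. Numer. Anal.* **9**, 248–259 (1972).
4. M. L. Lenard, Convergence conditions for restarted conjugate gradient methods with inaccurate line searches. *Math. Program.* **10**, 32–51 (1976).
5. J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent converges to minimizers. arXiv:1602.04915 (2016).
6. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid saddle points. arXiv:1710.07406 (2017).
7. M. O'Neill and S. J. Wright, Behavior of accelerated gradient methods near critical points of nonconvex functions. arXiv:1706.07993 (2017).
8. A.-A. Muşat and N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804 (2025).
9. A.-A. Muşat and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782 (2026).
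10. R. Ge, F. Huang, C. Jin and Y. Yuan, Escaping from saddle points: online stochastic gradient for tensor decomposition. *Proc. 28th Conference on Learning Theory* (2015).
11. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, How to escape saddle points efficiently. *Proc. 34th International Conference on Machine Learning* (2017).
12. Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance. *Math. Program.* **108**, 177–205 (2006).
13. C. W. Royer, M. O'Neill and S. J. Wright, A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Math. Program.* **180**, 451–488 (2020).
14. R.-A. Dragomir, X. Jiang, B. Sun and N. Boumal, A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494 (2026).
15. Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* **46**, 157–178 (1993).
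16. Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023).
17. M. Raydan and B. F. Svaiter, Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.* **21**, 155–167 (2002).
18. J. C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2**, 21–42 (1992).
19. J. W. Daniel, The conjugate gradient method for linear and nonlinear operator equations. *SIAM J. Numer. Anal.* **4**, 10–26 (1967).
20. M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* **49**, 409–436 (1952).

## APPENDIX

*The Accuracy and Cost of the Search*

We prove Lemma 1. Since $\phi(t)\le-\sigma t+t^2/2$, the point $a_0$ is acceptable. No $a>F^{1/3}$ is acceptable. The exponents tested in Step 1 are therefore $O(\log(F/a_0))$, and doubling and bisecting them takes $O(\log\log(16F/a_0))$ evaluations.

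Let $b=\phi''(0)$. By (A1), for $t\ge0$,

$$
|\phi(t)+\sigma t-bt^2/2|\le t^3/6,\qquad|\phi'(t)+\sigma-bt|\le t^2/2.
$$

Because $a$ is acceptable and $2a$ is not, the first of these inequalities gives

$$
\sigma/2-5a^2\le ba\le\sigma.
$$

If $\sigma\le1000a^2$, then $q=a$ and $|\phi'(q)|\le\sigma/2+6a^2\le506q^2$.

Otherwise, let $\tilde b=2(\phi(a)+\sigma a)/a^2$ be the second derivative of the interpolating quadratic. Then $|\tilde b-b|\le a/3$ and $\sigma/3\le\tilde ba\le\sigma$, so $q=\sigma/\tilde b$ lies in $[a,3a]$. It follows that

$$
|\phi'(q)|\le aq/3+q^2/2\le q^2,\qquad\phi(q)\le-\sigma q/2+q^3/3,\qquad q^2<0.009\,\sigma.
$$

In both cases we have

$$
q\ge a_0,\qquad\phi(q)\le-\sigma q/4-q^3,\qquad|\phi'(q)|\le506q^2.
$$

Now let $q\le t\le q+a_0^2$. We have $a_0^2\le\sigma/16$ and $t\le5q/4$, and $\phi'\le t$ on $[q,t]$. Therefore

$$
\phi(t)\le-\sigma t/5-t^3/2+\sigma t/16\le-(\sigma t+t^3)/8
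$$

and

$$
|\phi'(t)|\le506q^2+a_0^2\le507t^2.
$$

These are (S1) and (S2). The density in Step 3 is $a_0^{-2}=16/\min\{\sigma,1\}^2$, which gives (S3). □
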